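# A Short Proof of the Regret Bound for Information-Directed Sampling with Human Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit the Bayesian regret bound $\alpha\sqrt{TH\log K(\epsilon)}+T\epsilon+T_0$ stated by Qi, Yang, Zhang and Yang for information-directed sampling (IDS) in reinforcement learning from human feedback (RLHF). Here $T$ counts episodes, $H$ is their length, $K(\epsilon)$ is a covering number and $\alpha\le H+1$. The bound is false for the algorithm as printed, whose exploration bonus counts rewards that the agent never records. Once the bonus and the history refer to the same observations, we prove the bound from two short lemmas. The tuning is unchanged, the leading constant is halved, $T_0$ is explicit, and posterior consistency is not needed. For $\epsilon=1/T$ the same proof gives regret $O(\sqrt{T\log K(1/T)})$, with a constant exponential in $H$. A second counterexample shows that the claimed factor $H^{3/2}$ is unattainable in that regime.

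## 1 Introduction

In RLHF, an agent learns from comparisons between trajectories. IDS guides its exploration by adding to the value of each policy a bonus for the information that the policy would reveal. The main theorem of Qi et al. (2025, Sec. 4.3) states that for every $\epsilon>0$ and all large $T$, IDS with weight $\lambda=\sqrt{\alpha^2TH/\log K(\epsilon)}$ satisfies
$$
BR_T(\pi_{\rm IDS})\le\alpha\sqrt{TH\log K(\epsilon)}+T\epsilon+T_0, \tag{1}
$$
with $T_0$ independent of $T$. It adds that $\epsilon=1/T$ gives the order $H^{3/2}\sqrt{T\log K(1/T)}$.

Their argument passes through a surrogate MDP and a mean MDP, and decomposes both value and information layer by layer. It then takes the limit of a ratio of occupancy densities using Doob's consistency theorem. We show that all of these steps can be omitted.

**Main contributions:**

1. We give a short, self-contained proof of (1), valid for every $T$ (Theorem 1). It uses neither posterior consistency nor independence of the prior across layers.
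2. We show that the printed theorem needs two corrections, so we do not prove it verbatim. The bonus must measure information in the data that are recorded, or regret can be linear (Proposition 1). Also, $T_0$ must depend on $\epsilon$, and at $\epsilon=1/T$ the constant can be exponential in $H$ (Proposition 2).

**Highlights on technical novelty:** We treat a whole episode as one observation. Its law determines the value of a policy relative to the baseline, because this difference is the expected log-odds of the preference. Its likelihood ratios do not depend on the policy, so one Cauchy–Schwarz inequality converts regret into information. The resulting constant is crude. However, discretization costs strictly less than $\epsilon$ per episode, and the remainder absorbs this constant into $T_0$.

**Comparisons with related works:** The closest arguments are those of Qi et al. (2025) and Moradipari et al. (2023), which both rely on posterior consistency. We keep from Qi et al. the comparison of IDS with Thompson sampling and the entropy bound on total information. For this form of IDS, both go back to Hao and Lattimore (2022). No lemma from these papers is invoked.

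## 2 Related Works

**Reinforcement Learning from Human Feedback (RLHF):** Saha et al. (2023) and Wu and Sun (2024) prove regret bounds under trajectory preferences. Like them, we pass from preference probabilities to rewards through the smallest slope of the link function. This device is familiar from generalized linear bandits (Filippi et al., 2010).

**Information-Directed Sampling (IDS):** IDS and the information-ratio method are due to Russo and Van Roy (2014, 2016). Learning a quantized target is the idea of Dong and Van Roy (2018). Our Lemma 2 is a decoupling inequality in the style of Russo and Van Roy (2016) and Foster et al. (2021). It uses a one-sided entropy inequality of the kind found in Marton (1996), and a comparison with random actions as in Kearns et al. (1999). For posterior sampling with numerical rewards, Goo and Hong (2026) avoid consistency assumptions by a different method, based on confidence sets.

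## 3 Preliminaries

### 3.1 Notations

Let $\mathrm{TV}(Q,Q')=\sup_U|Q(U)-Q'(U)|$, and let $\mathbb I$ denote mutual information. If $f$ takes values in an interval of length $c$, then
$$
|\mathbb E_Qf-\mathbb E_{Q'}f|\le c\,\mathrm{TV}(Q,Q'). \tag{2}
$$
If $Q$ has density $\ell$ with respect to $Q'$ and $u=\max\{1-\ell,0\}$, then
$$
\mathrm{TV}(Q,Q')=\int u\,dQ',\qquad
D_{\rm KL}(Q\Vert Q')=\int(\ell\log\ell-\ell+1)\,dQ'\ge\frac12\int u^2\,dQ'. \tag{3}
$$
The inequality holds pointwise. The function $x\log x-x+1$ is nonnegative, vanishes with its derivative at $1$, and has second derivative at least $1$ on $(0,1]$.

### 3.2 Finite-horizon MDPs

An environment $\mathcal E=(P_h,R_h)_{h\le H}$ has states $\mathcal S$, actions $\mathcal A$ and a fixed initial state $s_1$. The transitions $P_h(\cdot|s,a)$ have densities with respect to a base measure $\mu_{\mathcal S}$. The rewards $R_h(\cdot|s,a)$ have densities on $[0,1]$ and means $r_h(s,a)$. All densities are at most $B$.

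The environment is drawn from a prior $\rho$ on $\Theta=\prod_h(\Theta_h^P\times\Theta_h^R)$. Each factor is compact for the distance
$$
\ell_g(P,P')=\sup_{s,a}\big\Vert\log P(\cdot|s,a)-\log P'(\cdot|s,a)\big\Vert_1 .
$$

A policy $\pi\in\Pi$ assigns an action distribution $\pi_h(\cdot|s)$ to each step and state. Let $A$ be a number such that all these distributions are at most $A\mu_{\mathcal A}$ for one probability measure $\mu_{\mathcal A}$. Put $A=\infty$ if there is no such number. For a finite action space one can take $A=|\mathcal A|$.

The proof of Qi et al. assumes that all state-action occupancy densities, with respect to a probability measure, are at most some $M_d<\infty$. Any action distribution can be played at $s_1$, so under their assumption one can take $A=M_d$.

### 3.3 Interaction protocol

In episode $t$, a fixed baseline $\pi_0$ and the agent's policy $\pi^t$ generate trajectories $\tau_0^t$ and $\tau_1^t$, independently given $\mathcal E$. For $\tau=(s_1,a_1,\dots,s_H,a_H)$, put $r^{\mathcal E}(\tau)=\sum_hr_h(s_h,a_h)$. The preference $o_t\in\{0,1\}$ equals $1$ with probability
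$$
\sigma\big(r^{\mathcal E}(\tau_1^t)-r^{\mathcal E}(\tau_0^t)\big),\qquad \sigma(x)=1/(1+e^{-x}).
$$
Write $\mathcal H_t=(\tau_0^t,\tau_1^t,o_t)$, and let $\mathcal R_t$ be the random rewards along the two trajectories.

Let $Y_t$ be what the agent records. In RLHF, $Y_t=\mathcal H_t$. Our proof also covers $Y_t=(\mathcal H_t,\mathcal R_t)$. The history is $\mathcal D_t=(Y_1,\dots,Y_{t-1})$. As in the analysis of Qi et al., $\mathbb P_t$, $\mathbb E_t$ and $\mathbb I_t$ refer to the exact posterior given $\mathcal D_t$.

### 3.4 Value function and Bayesian regret

Let $\mathbb P^{\mathcal E}_\pi$ be the law of a trajectory under $\pi$, and let $V^{\mathcal E}_\pi$ be the mean of $r^{\mathcal E}(\tau)$ under this law. With $\pi^*_{\mathcal E}$ an optimal policy, the Bayesian regret is
$$
BR_T=\mathbb E\sum_{t=1}^T\big(V^{\mathcal E}_{\pi^*_{\mathcal E}}-V^{\mathcal E}_{\pi^t}\big).
$$
Maximizing policies are assumed to exist and to be selected measurably.

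The value diameter $\alpha_{\mathcal E}$ is the largest oscillation over states of an optimal value function, plus the largest diameter of the support of a reward distribution. Put $\alpha=(\mathbb E\alpha_{\mathcal E}^2)^{1/2}\in(0,H+1]$.

## 4 The Basic IDS Algorithm

Sec. 4.1 specifies the algorithm, Sec. 4.2 proves the two lemmas, and Sec. 4.3 derives the regret bound.

### 4.1 Algorithm description

We use the partition of Qi et al. Take minimal covers of each $\Theta_h^P$ and each $\Theta_h^R$ by $\ell_g$-balls of radii $\epsilon/(6BH^2)$ and $\epsilon/(6BH)$, respectively. The products of these balls, made disjoint, are the *cells* $\Theta_1,\dots,\Theta_K$, where $K=K(\epsilon)$. We assume $K\ge2$, so that $\lambda$ is defined.

Since $|x-y|\le B|\log(x/y)|$ on $[0,B]$, total variation is at most $B\ell_g/2$. Within a cell, transition distributions therefore differ by at most $\epsilon/(6H^2)$ in total variation, and reward distributions by at most $\epsilon/(6H)$. Now sum over the $H$ rewards and couple the $H-1$ transitions of a trajectory. For $\mathcal E,\mathcal F$ in the same cell and all $\tau,\pi$, this gives
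$$
|r^{\mathcal E}(\tau)-r^{\mathcal F}(\tau)|\le\frac\epsilon6,\qquad
\mathrm{TV}(\mathbb P^{\mathcal E}_\pi,\mathbb P^{\mathcal F}_\pi)\le\frac{(H-1)\epsilon}{6H^2}. \tag{4}
$$

Let $\zeta$ be the index of the cell containing $\mathcal E$. Qi et al. define their surrogate environment to equal the posterior mean of cell $k$ if and only if $\zeta=k$. It is thus a relabelling of $\zeta$, with coinciding means distinguished by their index, and we use $\zeta$ in its place. For a fixed policy $\pi$ played in episode $t$, set
$$
v_t(\pi)=\mathbb E_t[V^{\mathcal E}_\pi],\qquad I_t(\pi)=\mathbb I_t^\pi(\zeta;Y_t).
$$
IDS plays
$$
\pi^t\in\arg\max_{\pi\in\Pi}\Big\{v_t(\pi)+\frac\lambda2I_t(\pi)\Big\},\qquad
\lambda=\sqrt{\frac{\alpha^2TH}{\log K}}. \tag{5}
$$

**Remark 1.** The printed algorithm uses $(\mathcal H_t,\mathcal R_t)$ in the bonus but stores only $\mathcal H_t$. Its analysis then applies the chain rule as if the two were equal. Rule (5) covers both ways of making them equal.

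### 4.2 From values to information

Fix $t$ and $\mathcal D_t$. Let $p_k=\mathbb P_t(\zeta=k)$, and discard the cells with $p_k=0$. Let $Q^k_\pi$ be the law of $\mathcal H_t=(\tau_0,\tau_1,o)$ under $\pi$ given $\zeta=k$. Put
$$
\bar Q_\pi=\sum_kp_kQ^k_\pi,\qquad \epsilon'=\Big(1-\frac1{3H}\Big)\epsilon,\qquad C=\min\{K,A^H\}.
$$

**Lemma 1.** *There is a bounded function $b$ of the environment such that, for all $\mathcal E\in\Theta_k$, $\mathcal E'\in\Theta_l$ and $\pi\in\Pi$,*
$$
V^{\mathcal E}_\pi-V^{\mathcal E'}_\pi\le b(\mathcal E)-b(\mathcal E')+\epsilon'+6e^H\,\mathrm{TV}(Q^k_\pi,Q^l_\pi).
$$

*Proof.* Write $Q=Q^k_\pi$ and $Q'=Q^l_\pi$. Put $b(\mathcal E)=\mathbb E_Q[r^{\mathcal E}(\tau_0)]$, which does not depend on $\pi$.

Define the log-odds $g(\tau_0,\tau_1)\in[-H,H]$ by $\sigma(g)=Q(o=1\mid\tau_0,\tau_1)$. Define $g'$ likewise from $Q'$. The number $\sigma(g)$ is an average of $\sigma(r^{\mathcal F}(\tau_1)-r^{\mathcal F}(\tau_0))$ over $\mathcal F\in\Theta_k$. By (4) and monotonicity of $\sigma$, $g$ is within $\epsilon/3$ of $r^{\mathcal E}(\tau_1)-r^{\mathcal E}(\tau_0)$.

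The law of $\tau_1$ under $Q$ is an average of $\mathbb P^{\mathcal F}_\pi$ over the same cell. By (2) and (4), $\mathbb E_Q[r^{\mathcal E}(\tau_1)]$ is within $(H-1)\epsilon/(6H)$ of $V^{\mathcal E}_\pi$. Hence
$$
\big|V^{\mathcal E}_\pi-b(\mathcal E)-\mathbb E_Qg\big|\le\frac\epsilon3+\frac{(H-1)\epsilon}{6H}=\frac{\epsilon'}2,
$$
and the same holds for $\mathcal E',Q',g'$.

It remains to compare $\mathbb E_Qg$ with $\mathbb E_{Q'}g'$. By the mean value theorem, $g-g'=w\,(\sigma(g)-\sigma(g'))$ for a function $w(\tau_0,\tau_1)$ with $0\le w\le1/\sigma'(H)=2+e^H+e^{-H}$. Let
$$
f=g'+w\,(o-\sigma(g')).
$$
Conditioning on the trajectories shows that $\mathbb E_Qf=\mathbb E_Qg$ and $\mathbb E_{Q'}f=\mathbb E_{Q'}g'$. Since $|f|\le H+w\le3e^H$, inequality (2) bounds the difference by $6e^H\,\mathrm{TV}(Q,Q')$. ∎

Now let $\mathcal E,\mathcal E'$ be independent draws from the posterior, with cell indices $\zeta,\zeta'$, and write $\pi^*=\pi^*_{\mathcal E}$. The expressions $v_t(\pi^*)$, $I_t(\pi^*)$ and $Q^k_{\pi^*}$ denote the functions of $\pi$ defined above, evaluated at this random policy.

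**Lemma 2.** $\ \mathbb E_t\,\mathrm{TV}(Q^\zeta_{\pi^*},Q^{\zeta'}_{\pi^*})\le\sqrt{8C\,\mathbb E_tI_t(\pi^*)}$.

*Proof.* The likelihood of $\mathcal H_t$ is the product of the action probabilities, which do not involve the environment, and the transition and preference probabilities, which do not involve $\pi$. The action probabilities cancel in $\ell_k=dQ^k_\pi/d\bar Q_\pi$, so one function $\ell_k$ serves for every $\pi$. Put
$$
u_k=\max\{1-\ell_k,0\},\qquad \nu_k=\mathbb E_t[\bar Q_{\pi^*}\mid\zeta=k],\qquad \nu=\sum_kp_k\nu_k,\qquad f_k=\frac{d\nu_k}{d\nu}.
$$
Since $Y_t$ contains $\mathcal H_t$, we have $I_t(\pi)\ge\sum_kp_kD_{\rm KL}(Q^k_\pi\Vert\bar Q_\pi)$. Thus (3) gives
$$
\sum_kp_k\int u_k^2\,d\nu\le2\,\mathbb E_tI_t(\pi^*).
$$
Apply the triangle inequality through $\bar Q_{\pi^*}$, together with (3) and the independence of $\zeta'$ and $\pi^*$. Then apply Cauchy–Schwarz:
$$
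\mathbb E_t\,\mathrm{TV}(Q^\zeta_{\pi^*},Q^{\zeta'}_{\pi^*})
\le\sum_kp_k\int u_k(f_k+1)\,d\nu
\le\Big(2\,\mathbb E_tI_t(\pi^*)\int\sum_kp_k(f_k+1)^2\,d\nu\Big)^{1/2}.
$$
Because $\sum_kp_kf_k=1$, the last integrand is at most $3+\max_kf_k$. As $3+C\le4C$, it suffices to show $\int\max_kf_k\,d\nu\le C$.

Partition the observation space into sets $U_k$ on which $f_k$ attains the maximum. Then $\int\max_kf_k\,d\nu=\sum_k\nu_k(U_k)\le K$. If $A<\infty$, let $\mu$ be the policy that always draws from $\mu_{\mathcal A}$. Every $\bar Q_\pi$, and hence every $\nu_k$, is at most $A^H\bar Q_\mu$. The sum is therefore also at most $A^H$. ∎

### 4.3 Regret analysis

**Theorem 1.** *Let $\Gamma=288\,e^{2H}\min\{K(\epsilon),A^H\}$. For every $\epsilon>0$ and every $T\ge1$, rule (5) satisfies*
$$
BR_T\le\frac\alpha2\sqrt{TH\log K(\epsilon)}+T\epsilon+T_0,\qquad
T_0=\Big\lceil\frac{3\,\Gamma^2\log K(\epsilon)}{16\,\alpha^2\epsilon}\Big\rceil . \tag{6}
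$$
*In particular, (1) holds. If $A<\infty$, then the choice $\epsilon=1/T$ gives*
$$
BR_T\le\Big(\frac{\alpha\sqrt H}2+\frac{144\,e^{2H}A^H}{\alpha\sqrt H}\Big)\sqrt{T\log K(1/T)}+1. \tag{7}
$$

*Proof.* **Step 1** (One episode). Apply Lemma 1 with $\pi=\pi^*$ and take posterior expectations. The terms $b(\mathcal E)$ and $b(\mathcal E')$ cancel, and independence gives $\mathbb E_tV^{\mathcal E'}_{\pi^*}=\mathbb E_tv_t(\pi^*)$. By Lemma 2, the AM–GM inequality and (5), in this order,
$$
\begin{aligned}
\mathbb E_tV^{\mathcal E}_{\pi^*}
&\le\mathbb E_tv_t(\pi^*)+\sqrt{\Gamma\,\mathbb E_tI_t(\pi^*)}+\epsilon'\\
&\le\mathbb E_t\Big[v_t(\pi^*)+\frac\lambda2I_t(\pi^*)\Big]+\frac\Gamma{2\lambda}+\epsilon'\\
&\le v_t(\pi^t)+\frac\lambda2I_t(\pi^t)+\frac\Gamma{2\lambda}+\epsilon'.
\end{aligned}
$$

**Step 2** (Sum over episodes). The policy $\pi^t$ is a function of $\mathcal D_t$, so the chain rule gives
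$$
\sum_{t=1}^T\mathbb EI_t(\pi^t)=\sum_{t=1}^T\mathbb I(\zeta;Y_t\mid\mathcal D_t)=\mathbb I(\zeta;\mathcal D_{T+1})\le\log K. \tag{8}
$$
Summing Step 1 and substituting $\lambda$ and $\epsilon'$, we obtain
$$
BR_T\le\frac\alpha2\sqrt{TH\log K}+T\epsilon+\Big[\frac\Gamma{2\alpha}\sqrt{\frac{T\log K}H}-\frac{T\epsilon}{3H}\Big].
$$
Since $x\sqrt T-yT\le x^2/(4y)$ for $y>0$, the bracket is at most $T_0$. This proves (6). Dropping the negative term instead proves (7). ∎

**Remark 2.** The correction in Remark 1 is used only in (8). The proof therefore also gives (1) for the printed algorithm whenever its expected total information is at most $2\log K$. This is the case, for example, when the reward distributions are known.

## 5 Necessity of the Corrections

Both examples below have finitely many states and actions, a compact convex $\Theta$, and a product prior. Their densities are bounded, and bounded away from zero on their supports.

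They also satisfy posterior consistency in the almost-sure sense of Doob's theorem, which Qi et al. invoke. The prior is carried by countably many environments. Whichever of them is true, its posterior mass tends to $1$ almost surely, under every rule for choosing policies.

**Proposition 1** (Unrecorded rewards). *Suppose the bonus uses $(\mathcal H_t,\mathcal R_t)$ while the history contains only the $\mathcal H_t$. There is a problem with $H=1$ and two actions such that $BR_T\ge T/48$ for all large $T$. This holds for each fixed $\epsilon\le1/100$, and also for $\epsilon=1/T$.*

Thus (1) fails for the printed algorithm, even if $T_0$ may depend on $\epsilon$.

**Proposition 2** (Dependence on the horizon). *For each $H\ge3$ there is a problem with two actions, known rewards and $\alpha=3/2$ such that rule (5) with $\epsilon=1/T$ satisfies*
$$
BR_T\ge10^{-5}\,\frac{2^H}{\sqrt H}\sqrt{T\log K(1/T)}
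$$
*for infinitely many $T$.*

The rewards are known here, so the example applies whether or not $\mathcal R_t$ enters the bonus or the history. It shows that the constant in (7) cannot be replaced by a polynomial in $H$. For large $H$, it also shows that $T_0$ in (1) cannot be independent of $\epsilon$. Both proofs are in Appendix A.

**Remark 3.** Step 4 of the proof of Qi et al. asserts that the support of the posterior-averaged optimal occupancy converges to the true support. Consistency does not imply this. The posterior probability that an action is optimal can tend to zero while remaining positive.

## 6 Conclusion

When the bonus measures information in the recorded data, the regret bound (1) follows from a log-odds comparison, one Cauchy–Schwarz inequality and the chain rule. Posterior consistency is not needed for this bound. In its almost-sure form, it is also insufficient to make $T_0$ uniform in $\epsilon$.

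## Appendix A: Proofs of the Propositions

Theorem 1 does not depend on this appendix.

### A.1 Proof of Proposition 1

**Step 1** (Construction). There is one state, and the baseline is uniform on the actions $\{0,1\}$. Let $\psi$ equal $1$ on $U=[1/4,3/4]$ and $-1$ on the rest of $[0,1]$. The reward densities are
$$
R(x\mid1)=\tfrac12+x,\qquad R(x\mid0)=1-\eta(2x-1)+\gamma\psi(x),\qquad(\eta,\gamma)\in[0,\tfrac14]^2.
$$
They take values in $[1/2,3/2]$, so $\alpha=1$ and $\log K(1/T)=O(\log T)$. Action $1$ is better by $d=1/12+\eta/6\in[1/12,1/8]$.

Index the atoms of the prior by $N$. The atom $N=0$ is $(\eta,\gamma)=(0,0)$ and has mass $1/2$. For $n\ge1$, the atom $N=n$ is $(4^{-n},1/4)$ and has mass $1/(2n(n+1))$.

Given $N$ and the past, the event that the two actions differ and action $1$ wins has probability $\sigma(d)/2$ under any policy. Its limiting frequency identifies $N$. Lévy's zero–one law then gives posterior consistency.

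**Step 2** (The bonus favors action $0$). The objective is linear in the agent's action distribution, so it suffices to compare the two actions. Let $\tilde I_t(a)=\mathbb I^a_t(\zeta;(\mathcal H_t,\mathcal R_t))$ and $p_t=\mathbb P_t(N=0)$.

Episodes with different actions contribute equally to $\tilde I_t(0)$ and $\tilde I_t(1)$. Two plays of action $1$ reveal nothing. Two plays of action $0$ produce two samples $X,X'$ from $R(\cdot\mid0)$.

The event $X\in U$ has probability $1/2$ if $N=0$, and $5/8$ otherwise. Since $1/8>\epsilon/6$, the atom $0$ shares its cell with no other atom. Data processing and Pinsker's inequality give
$$
\tilde I_t(0)-\tilde I_t(1)=\tfrac12\,\mathbb I_t\big(\zeta;(X,X')\big)
\ge\tfrac12\,\mathbb I_t\big(\mathbf 1_{N=0};\mathbf 1_{X\in U}\big)\ge\frac{p_t(1-p_t)}{64}.
$$
As $d\le1/8$, the agent plays action $0$ whenever $\lambda p_t(1-p_t)>16$.

**Step 3** (The uncertainty persists). Let $L_t(n)$ be the likelihood ratio of $\mathcal D_t$ under $N=n$ against $N=0$. The posterior odds are
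$$
O_t=\frac{1-p_t}{p_t}=\sum_{n\ge1}\frac{L_t(n)}{n(n+1)}.
$$
Since $\log\sigma$ is $1$-Lipschitz, each episode changes $\log L_t(n)$ by at most $4^{-n}$. For $t\le T$ and $n\ge m=\lceil\log_4T\rceil$, we get $L_t(n)\ge1/e$. Hence $O_t\ge1/(em)$.

Also $\mathbb E[O_t\mid N=0]=1$, so Markov's inequality gives $\mathbb P(O_t\le2)\ge1/4$. On that event,
$$
p_t(1-p_t)=\frac{O_t}{(1+O_t)^2}\ge\frac1{9em}.
$$
For both choices of $\epsilon$ we have $\lambda/m\to\infty$. So for large $T$, in every episode $t\le T$, the agent plays action $0$ with probability at least $1/4$. Each such play costs at least $1/12$. ∎

### A.2 Proof of Proposition 2

**Step 1** (Construction). The first $H-1$ binary actions follow a known tree and select an *arm* $j\in\{0,\dots,n\}$, where $n=2^{H-1}-1$. The arm produces a final state $s_H=(X,Z)\in\{0,1\}^2$. Only this last transition is unknown. Transitions at unreachable state-step pairs are self-loops. The baseline selects arm $0$.

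The class $\Theta$ consists of all models in which every arm gives every final state probability at least $1/16$. Rewards are uniform on $[0,1]$, except that at step $H$ in state $(X,Z)$ they are uniform on $[X/2,(X+1)/2]$. If $x_j$ is the mean of $X$ under arm $j$, the value of that arm is a constant plus $x_j/2$.

We have $\alpha=3/2$ and $\log K(1/T)=O(\log T)$. The weight $\lambda_T$ for $\epsilon=1/T$ therefore tends to infinity and does not depend on the prior.

At every atom of the prior, $X$ and $Z$ are independent, and the mean $z$ of $Z$ is the same for all arms.

- The *null* atom has mass $1/2$. It has $z=x_0=1/2$ and $x_j=1/4$ for $j\ge1$.
- The atom $(m,j)$, for $m\ge1$ and $1\le j\le n$, has mass $2^{-m}/(2n)$. It differs from the null only in that $x_j=3/4$ and $z=1/2+\eta_{m,j}$.

The numbers $\eta_{m,j}\in(0,1/4]$ are distinct and are chosen in Step 3. The limiting frequency of $Z$ identifies the atom, which gives posterior consistency. Let $J$ be the optimal arm, and put $p_t(j)=\mathbb P_t(J=j)$ and $O_t(j)=p_t(j)/p_t(0)$.

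**Step 2** (When an arm is played). The objective is linear in the distribution of the arm. The information in the two observed $Z$'s is the same for every arm. Relative to arm $0$, an arm $j\ge1$ adds only the conditional information in its $X$, which is at most
$$
\mathbb E_tD_{\rm KL}\big(\mathrm{Ber}(x_j)\Vert\mathrm{Ber}(1/4)\big)=\tfrac12p_t(j)\log3\le p_t(j).
$$
It loses $1/8-p_t(j)/4$ in posterior mean value. So for $\lambda\ge1$, arm $j$ is played only if
$$
O_t(j)\ge p_t(j)\ge\frac1{2+4\lambda}\ge\frac1{6\lambda}. \tag{9}
$$

**Step 3** (Choice of the biases). Let $\Lambda_t(m,j)$ be the likelihood ratio of the observed $Z$'s under $(m,j)$ against the null. Then
$$
O_t(j)=S_t(j)L_t(j),\qquad S_t(j)=\frac1n\sum_{m\ge1}2^{-m}\Lambda_t(m,j).
$$
Here $L_1(j)=1$, and $L_t(j)$ changes only when arm $j$ is played, by a factor $3$ or $1/3$.

Under the null, the $Z$'s are independent fair bits, so each $\Lambda_t(m,j)$ tends to $0$ almost surely. Suppose the biases $\eta_{i,j}$ with $i<m$ have been chosen. Pick $t_m$ so that the event
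$$
G_m=\{\Lambda_t(i,j)\le2^{-m}\text{ for all }i<m,\ 1\le j\le n,\ t\ge t_m\}
$$
has probability at least $1/2$ under the null. Pick $T_m\ge2t_m$, larger than all earlier $T_i$, with $\lambda_{T_m}\ge n2^m3^{t_m}$. Finally, pick new distinct biases $\eta_{m,j}\in(0,1/(8T_m))$.

For $i\ge m$ and $t\le T_m$, the ratio $\Lambda_t(i,j)$ is a product of at most $2T_m$ factors, each within $1/(4T_m)$ of $1$. It therefore lies in $[1/2,2]$. With $c_m=2^{-m}/n$, it follows that on $G_m$,
$$
c_m\le S_t(j)\le5c_m\qquad\text{for }t_m\le t\le T_m. \tag{10}
$$

**Step 4** (Regret). Run IDS with $T=T_m$ and $\lambda=\lambda_{T_m}$, and consider $t_m\le t\le T_m$ on $G_m$. Initially $c_mL_{t_m}(j)\ge c_m3^{-t_m}\ge1/\lambda$. By (9) and (10), a play of arm $j$ requires $c_mL_t(j)\ge1/(30\lambda)$, and it divides this quantity by at most $3$. Hence $O_t(j)\ge1/(90\lambda)$ throughout the interval, for every $j\ge1$.

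Let $j_t$ be the arm played in episode $t$. Since $p_t(j)=p_t(0)O_t(j)$,
$$
\mathbb P(J\ne0,\ j_t\ne J)=\mathbb E\Big[\mathbf 1_{J=0}\sum_{j\ge1,\ j\ne j_t}O_t(j)\Big]\ge\frac14\cdot\frac{n-1}{90\lambda}.
$$
Each such mistake costs at least $1/8$, and the interval contains at least $T/2$ episodes. Therefore
$$
BR_T\ge\frac{(n-1)T}{5760\,\lambda}=\frac{2^{H-1}-2}{8640\sqrt H}\sqrt{T\log K(1/T)}.
$$
For $H\ge3$ we have $2^{H-1}-2\ge2^{H-2}$, which gives the claim for every $T=T_m$. ∎
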